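# Exact uniform-in-index rates of kernel conditional density estimation in the single functional index model for Gaussian-type data under random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We determine, up to constants, the error of kernel smoothing along a functional index, uniformly over an *arbitrary* set of indices, for a Gaussian covariate and a compactly supported, piecewise smooth kernel. For a continuous kernel the error is given by an entropy and a local Gaussian width, both at the scale of the bandwidth. For a kernel with a jump, Lévy's Brownian field also enters. We deduce a necessary and sufficient condition for the uniform consistency of the censored conditional density estimator, and matching almost complete bounds up to the bias and the usual logarithmic term. This application assumes independent censoring, standard regularity and positivity conditions, and a covariate law with density bounded above and below with respect to a Gaussian measure. The same theorem gives, for every subset of a sphere, the order of its Gaussian half-space discrepancy and, up to an additive $m^{-1/2}$, of the error of its tessellation by $m$ random hyperplanes.

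**Key-Words:**

- *Conditional density; Functional single index; Generic chaining; Random censorship; Random hyperplanes; Uniform consistency.*

**AMS Subject Classification:**

- 62G07, 62N02, 60G15, 60E15.

## 1. Introduction

The single functional index model of Ferraty *et al.* [11] lets a curve $X$ act on a response through one projection $\langle X,\theta\rangle$. Conditional densities were studied in this model by Attaoui *et al.* [1], and for censored responses with vector covariates by Bouaziz and Lopez [5]. Since $\theta$ is chosen from the data, kernel estimators have to be accurate for all candidate indices at once.

Kadiri *et al.* [13] gave such a uniform bound under censorship, by the covering method of Ferraty *et al.* [10]. It involves the number of balls of radius $\log n/n$ needed to cover the index set. That number is infinite for a set that is only bounded, and the method gives no lower bound. For a real or vector covariate and no index, exact uniform rates are classical (Stute [19], Giné and Guillou [12]). This leaves a basic question: over which sets of functional indices is kernel smoothing uniformly consistent, and at what rate?

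The closest results concern half-spaces. Plan and Vershynin [18] asked how many random hyperplanes tessellate a subset of the sphere uniformly. Oymak and Recht [17] and Dirksen *et al.* [8] gave sufficient numbers in terms of covering numbers and local Gaussian widths. The width term was shown to be necessary for certain sets in [8] and by Dirksen and Strachan [9]. Bilyk and Lacey [3] brought the Gaussian process with the square-root metric into this problem. Bartl and Mendelson [2] obtained a variance-sensitive bound for empirical distribution functions over a set of directions, in terms of Talagrand's $\gamma_1$ functional and with logarithmic losses. To our knowledge, no explicit estimate that is sharp up to constants for every set was available, either for half-spaces or for kernels.

The main contribution of this work is such an estimate for Gaussian covariates (Theorem 2.1). Under the hypotheses of Section 3, it has the following consequences.

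- The estimator of [13] is uniformly consistent if and only if the explicit condition (3.3) holds.
- For norm-bounded sets of normalized indices no entropy assumption is needed: $nh_Hh_K^3\to\infty$ suffices, and the exponent 3 cannot be lowered in general.
- The kernel affects the rate. Over all normalized indices in a ball, a jump costs a factor $\log^{3/4}$ for Brownian curves, and a power for more slowly decaying eigenvalues.

Our lower bounds concern the kernel estimator and hold for each model satisfying the hypotheses. They are not minimax bounds.

The layout is as follows. Section 2 treats the kernel process, and Section 3 the conditional density and mode. Section 4 contains the applications. The technical lemmas are proved in Section 5.

### 1.1. The functional nonparametric framework

Let $\mu$ be a centered Gaussian measure on a separable Hilbert space $\mathcal H$, and let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. with law $\mu$. Put
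$$g(\theta)=\langle \xi,\theta\rangle,\qquad g_i(\theta)=\langle \xi_i,\theta\rangle,\qquad d(\theta,\theta')^2=\mathbb E(g(\theta)-g(\theta'))^2 .$$
The index set $\Theta$ is any nonempty subset of $\{\theta:\mathbb Eg(\theta)^2=1\}$. Suprema of uncountable families of random variables are essential suprema, so $\Theta$ may be treated as countable in the proofs. The letters $c,C$ denote positive constants that may change from line to line.

We observe $(X_i,Y_i,\delta_i)_{i\le n}$, where $Y_i=\min(T_i,C_i)$, $\delta_i=\mathbf 1_{T_i\le C_i}$, and the triples $(X_i,T_i,C_i)\in\mathcal H\times\mathbb R_+^2$ are i.i.d. Let $\bar G$ be the survival function of the censoring time and $\bar G_n$ its Kaplan–Meier estimator. Let $f(\theta,\cdot,x)$ be the conditional density of $T$ given $\langle X,\theta\rangle=\langle x,\theta\rangle$. The estimator of [13] is
$$\widehat f(\theta,t,x)=\frac{\sum_{i}\frac{\delta_i}{\bar G_n(Y_i)}K\big(h_K^{-1}\langle x-X_i,\theta\rangle\big)H\big(h_H^{-1}(t-Y_i)\big)}{h_H\sum_iK\big(h_K^{-1}\langle x-X_i,\theta\rangle\big)},\qquad \frac00=0. \tag{1.1}$$

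Throughout, $K$ is bounded, vanishes outside $[-1,1]$ and is not zero almost everywhere. It has a bounded continuous derivative outside a finite set $E$, with $\{\pm1\}\subset E\subset[-1,1]$. We consider two types: *continuous kernels*, and *jump kernels*, whose one-sided limits differ at some point. The kernel $\frac32(1-u^2)\mathbf 1_{(0,1)}(u)$ used in the simulations of [13] is a jump kernel.

## 2. Exact order of the kernel process

### 2.1. The two-sided bound

Write $\Theta(\theta_0,s)=\{\theta\in\Theta:d(\theta,\theta_0)\le s\}$ for $\theta_0\in\Theta$. A set is $s$-separated if its mutual distances exceed $s$. Let $\mathcal L$ be Lévy's Brownian field, a centered Gaussian process with $\mathbb E(\mathcal L(\theta)-\mathcal L(\theta'))^2=d(\theta,\theta')$. We measure $\Theta$ by three quantities:

- $\mathcal N(s)$, the largest cardinality of an $s$-separated subset of $\Theta$;
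- $w(s)=\sup_{\theta_0}\mathbb E\sup_{\theta\in\Theta(\theta_0,s)}g(\theta)$;
- $\ell(s,h)=\sup_A\mathbb E\max_{\theta\in A}\mathcal L(\theta)$, over finite $s$-separated sets $A$ contained in some $\Theta(\theta_0,h)$.

For a bandwidth $h$ and a sample size $m$, put $N=mh$ and
$$r_{\rm cont}(h,m)=\min\Big\{1,\ \frac{\sqrt{\log (e\mathcal N(h))}+w(h)/h}{\sqrt N}\Big\}. \tag{2.1}$$
Call $\varepsilon\in(0,1]$ *admissible* if
$$\log (e\mathcal N(h))\le\varepsilon^2N,\qquad \ell(\varepsilon h,h)\le\varepsilon\sqrt{hN},\qquad w(\varepsilon h)\le\varepsilon^{3/2}h\sqrt N. \tag{2.2}$$
Let $r_{\rm jump}(h,m)$ be the infimum of the admissible $\varepsilon$, or $1$ if there is none. We write $r(h,m)$ for $r_{\rm cont}$ or $r_{\rm jump}$ according to the type of $K$.

Let $\eta_i$ be independent random signs. For a class $\mathcal F$ of functions put $R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\sum_{i\le m}\eta_if(\xi_i)|$. Given $u\in\mathbb R$, set
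$$\varphi_\theta(z)=K\Big(\frac{u-\langle z,\theta\rangle}{h}\Big),\qquad R_m(A)=R_m(\{\varphi_\theta:\theta\in A\}).$$

**Theorem 2.1.** *Let $U\ge1$. There are $c,C>0$, depending only on $K$ and $U$, such that for all $\mu$, $\Theta$, $|u|\le U$, $0<h\le 1/U$ and $m\ge1/h$,*
$$c\,r(h,m)\le\min\Big\{1,\frac{R_m(\Theta)}{mh}\Big\}\le C\,r(h,m).$$
*The same holds, with $r=r_{\rm jump}$, for $K=\mathbf 1_{[0,\infty)}$ and $h=U=1$.*

**Remark 2.1.** The two types of kernel have the same consistency threshold, because
$$c\,r_{\rm cont}\le r_{\rm jump}\le r_{\rm cont}^{2/3}. \tag{2.3}$$
This is proved after the theorem.

### 2.2. Tools and proof

We use freely symmetrization, contraction, Gaussian concentration, and the inequalities of Bernstein, Sudakov, Sudakov–Fernique and Dudley [14, 21]. For a metric space $(A,\rho)$, let
$$\gamma_2(A,\rho)=\inf\sup_{a\in A}\sum_{k\ge0}2^{k/2}\rho(a,A_k),$$
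the infimum being over subsets with $|A_0|=1$ and $|A_k|\le2^{2^k}$. We also need the following published results, whose constants are universal.

**(F1)** *Majorizing measures* [20]. The expected supremum of a centered Gaussian process is of the order of $\gamma_2$ for its $L^2$ metric.

**(F2)** *Mixed tails* [7, 20]. Let $(Z_a)$ be centered and indexed by a finite set $A$. If $\mathbb P(|Z_a-Z_{a'}|>\rho(a,a')\sqrt x+2x)\le2e^{-x}$ for all $x>0$, then $\mathbb E\max Z_a\le C(\gamma_2(A,\rho)+\log|A|)$.

**(F3)** *Talagrand's inequality* [15]. Let $Z_i$ be i.i.d., and let $|f|\le1$ and $k\mathbb Ef(Z_1)^2\le v$ for all $f$ in a countable class. Let $S$ be $\sup_f|\sum_{i\le k}f(Z_i)|$ or its centered version. With probability at least $1-2e^{-x}$,
$$\tfrac12\mathbb ES-C(\sqrt{vx}+x)\le S\le2\mathbb ES+C(\sqrt{vx}+x).$$

**(F4)** *Vector contraction* [16]. If $|\psi_i(a)-\psi_i(a')|\le\|\chi_i(a)-\chi_i(a')\|_2$ for all $i,a,a'$, then $\mathbb E\sup_a\sum_i\eta_i\psi_i(a)\le\sqrt2\,\mathbb E\sup_a\sum_{i,j}\eta_{ij}\chi_{ij}(a)$, with independent signs $\eta_{ij}$.

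**(F5)** *Quadratic processes* [7]. If the functions of a class have subgaussian norm at most $1$, and $\gamma$ is the $\gamma_2$ functional of the class for this norm, then
$$\mathbb E\sup_f\Big|\sum_{i\le k}\big(f(Z_i)^2-\mathbb Ef(Z_i)^2\big)\Big|\le C\big(\sqrt k(1+\gamma)+\gamma^2\big).$$
By desymmetrization, the same bound holds for $\sum_i\eta_if(Z_i)^2$.

**(F6)** *Chevet's inequality* [21], combined with Gaussian concentration. Let $y_i$ be i.i.d. centered Gaussian processes that vanish at one point, have variances at most $\tau^2$, and have expected supremum $W$. For weights $\kappa_i\ge0$,
$$\mathbb E\sup_\theta\sum_i\kappa_iy_i(\theta)^2\le C\Big(\tau^2\sum_i\kappa_i+W^2\max_i\kappa_i\Big).$$

Two consequences will be used repeatedly. Write $\|\cdot\|$ for the $L^2(\mu)$ norm. If $|f|\le C$ and $m\|f\|^2\le v$ on classes $\mathcal F_1,\dots,\mathcal F_J$, then (F3) and a union bound give
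$$R_m\Big(\bigcup_j\mathcal F_j\Big)\le2\max_jR_m(\mathcal F_j)+C\big(\sqrt{v\log (eJ)}+\log (eJ)\big). \tag{2.4}$$
If $s'\le s$ and $A$ is a maximal $s'$-separated subset of $\Theta(\theta_0,s)$, Gaussian concentration gives
$$\mathbb E\sup_{\Theta(\theta_0,s)}g\le\mathbb E\max_Ag+w(s')+s'\sqrt{2\log|A|}\le w(s')+2s\sqrt{2\log|A|}. \tag{2.5}$$

We may assume $|K|\le1$. The theorem rests on four lemmas, stated under its assumptions. Put $\alpha=1$ for continuous kernels and $\alpha=1/2$ for jump kernels, including $\mathbf 1_{[0,\infty)}$.

**Lemma 2.1.** *We have $\|\varphi_\theta\|^2\asymp h$ and $R_m(\{\theta\})\asymp\sqrt N$. With $d=d(\theta,\theta')$ and $\tilde d=\min\{d,d(\theta,-\theta')\}$,*
$$ch\min(1,\tilde d/h)^{2\alpha}\le\|\varphi_\theta-\varphi_{\theta'}\|^2\le Ch\min(1,d/h)^{2\alpha}.$$

**Lemma 2.2.** *Let $\mathcal F$ be a finite class of functions bounded by $1$, and let $\gamma=\gamma_2(\mathcal F,\|\cdot\|)$.*

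*(i) $R_m(\mathcal F)\le C(\sqrt m\gamma+\log|\mathcal F|)+\sqrt m\min_f\|f\|$, and $\sqrt m\gamma\le C(R_m(\mathcal F)+\log|\mathcal F|)$.*

*(ii) There is a universal $c_1>0$ such that, if $\mathcal F$ is $\sigma$-separated and $\max\{1,R_m(\mathcal F)\}\le c_1m\sigma^2$, then $\log|\mathcal F|\le CR_m(\mathcal F)^2/(m\sigma^2)$.*

**Lemma 2.3.** *There are $\tau_0\in(0,1]$ and $B\ge1$, depending only on $K$ and $U$, with the following properties.*

*(i) If $K$ is continuous and $N\ge B$, then $R_m(\Theta)\ge c\min\{N,\sqrt N\,w(\tau_0h)/h\}$.*

*(ii) If $K$ has a jump, $B/N\le\tau\le\tau_0$ and $w(\tau h)\ge B\tau^{3/2}h\sqrt N$, then $R_m(\Theta)\ge c\tau N$.*

**Lemma 2.4.** *Let $\theta_0\in\Theta$.*

*(i) If $K$ is continuous, then $R_m(\Theta(\theta_0,h))\le C\big(\sqrt N(1+w(h)/h)+w(h)^2/h^2\big)$.*

*(ii) For every $K$ and $0<\tau\le1$,*
$$\mathbb E\sup_{\theta\in\Theta(\theta_0,\tau h)}\sum_{i\le m}|\varphi_\theta(\xi_i)-\varphi_{\theta_0}(\xi_i)|\le C\Big(\tau N+\frac{w(\tau h)^2}{\tau^2h^2}\Big).$$

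**Proof of Theorem 2.1:** Two points of a ball $\Theta(\theta_0,h)$ make an angle of at most $120^\circ$, so $d(\theta,-\theta')\ge1\ge h$. For jump kernels, Lemma 2.1 therefore gives
$$\|\varphi_\theta-\varphi_{\theta'}\|^2\asymp d(\theta,\theta')\quad\text{on }\Theta(\theta_0,h). \tag{2.6}$$

*Upper bound.* We may assume $r<1$. Cover $\Theta$ by at most $\mathcal N(h)$ balls of radius $h$. By (2.4),
$$R_m(\Theta)\le2\sup_{\theta_0}R_m(\Theta(\theta_0,h))+CrN .$$
For continuous kernels, Lemma 2.4(i) completes the bound.

For jump kernels, let $\varepsilon$ be admissible. Note that $\varepsilon N\ge\sqrt N\ge1$. Let $A$ be a maximal $\varepsilon h$-separated subset of $\Theta(\theta_0,h)$. Sudakov's inequality for $\mathcal L$ gives
$$\log|A|\le C\,\ell(\varepsilon h,h)^2/(\varepsilon h)\le C\varepsilon N. \tag{2.7}$$
Write $\varphi_\theta=\varphi_a+(\varphi_\theta-\varphi_a)$ with $a\in A$ and $d(\theta,a)\le\varepsilon h$. By Lemma 2.2(i), (2.6) and (F1),
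$$R_m(A)\le C\big(\sqrt m\,\ell(\varepsilon h,h)+\log|A|+\sqrt N\big)\le C\varepsilon N .$$
Each class $\{\varphi_\theta-\varphi_a:\theta\in\Theta(a,\varepsilon h)\}$ has $R_m\le C\varepsilon N$, by Lemma 2.4(ii) and (2.2). By (2.4) with $v=C\varepsilon N$, and (2.7), so does the union of these classes. Hence $R_m(\Theta)\le C\varepsilon N$.

*Lower bound.* Put $\zeta=R_m(\Theta)/N$. We may assume $\zeta\le c_0$, where the small constant $c_0$ is chosen last. Since $\zeta\ge c/\sqrt N$, both $N$ and $\zeta N$ are then as large as we wish.

Take a finite $\tau_0h$-separated set, and join $\theta$ to $\theta'$ when $d(\theta,-\theta')\le\tau_0h/2$. Each point has at most one neighbour. We can therefore keep half of the points so that $\tilde d>\tau_0h/2$ for all pairs. Lemmas 2.1 and 2.2(ii), with $\sigma^2=ch$, give
$$\log (e\mathcal N(h))\le\log (e\mathcal N(\tau_0h))\le C\zeta^2N. \tag{2.8}$$

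If $K$ is continuous, Lemma 2.3(i) gives $w(\tau_0h)\le C\zeta h\sqrt N$. By (2.5) and (2.8), the same bound holds for $w(h)$. Thus $r_{\rm cont}\le C\zeta$.

If $K$ has a jump, put $\tau=B_1\zeta$ with $B_1$ a large constant. Let $A$ be a finite $\tau h$-separated subset of a ball of radius $h$. By (2.6), Lemma 2.2(ii) applies with $\sigma^2=c\tau h$, and gives
$$\log|A|\le C\zeta^2N/\tau\le C\zeta N. \tag{2.9}$$
Lemma 2.2(i) and (F1) now give $\sqrt m\,\mathbb E\max_A\mathcal L\le C\zeta N$. Hence
$$\ell(\tau h,h)\le C\zeta\sqrt{hN}. \tag{2.10}$$
For $B_1$ large the conclusion of Lemma 2.3(ii) fails, so $w(\tau h)\le B\tau^{3/2}h\sqrt N$. Put $\varepsilon=B_2\tau$. By (2.5) and (2.9),
$$w(\varepsilon h)\le h\sqrt N\,(B\tau^{3/2}+C\varepsilon\tau^{1/2})\le\varepsilon^{3/2}h\sqrt N$$
if $B_2$ is large. By (2.8), (2.10) and $\ell(\varepsilon h,h)\le\ell(\tau h,h)$, the other two conditions in (2.2) also hold for $B_2$ large. Finally choose $c_0$ small enough that $\tau\le\tau_0$ and $\varepsilon\le1$. Then $r_{\rm jump}\le B_1B_2\zeta$. □

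**Proof of (2.3):** On an $\varepsilon h$-separated set we have $d\le d^2/(\varepsilon h)$. Sudakov–Fernique then gives $\ell(\varepsilon h,h)\le w(h)/\sqrt{\varepsilon h}$, so $\varepsilon=r_{\rm cont}^{2/3}$ is admissible when $r_{\rm cont}<1$.

Conversely, let $\varepsilon$ be admissible and take $A$ as in (2.7). Since $d^2\le2hd$ on $A$, we have $\mathbb E\max_Ag\le\sqrt{2h}\,\ell(\varepsilon h,h)$. The first inequality in (2.5) gives $w(h)\le C\varepsilon h\sqrt N$, so $r_{\rm cont}\le C\varepsilon$. □

## 3. Uniform almost complete convergence and exact rate

Fix $U\ge1$ and a compact set $\mathcal S_{\mathbb R}\subset\mathbb R_+$. Both $f$ and $\widehat f$ depend on $x$ only through $u=\langle x,\theta\rangle$, and we write them as functions of $u$. The uniform error is
$$\mathcal E_n=\sup_{\theta\in\Theta}\ \sup_{|u|\le U}\ \sup_{t\in\mathcal S_{\mathbb R}}|\widehat f(\theta,t,u)-f(\theta,t,u)|.$$
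We make the following hypotheses.

**(H1)** The law of $X$ has a density with respect to $\mu$ that lies between two positive constants.

**(H2)** Given $X=x$, the lifetime has a density $p(t|x)\le C$. For some $t_0\in\mathcal S_{\mathbb R}$, we have $p(t|x)\ge c$ for all $x$ and all $t$ in a neighbourhood of $t_0$.

**(H3)** For some $b_1,b_2>0$, all $\theta\in\Theta$, all $|u|,|u'|\le U+1$, and all $t,t'$ in a neighbourhood of $\mathcal S_{\mathbb R}$,
$$|f(\theta,t,u)-f(\theta,t',u')|\le C(|u-u'|^{b_1}+|t-t'|^{b_2}).$$

**(H4)** The censoring time is independent of $(X,T)$, $\bar G$ is continuous, and $\mathbb P(Y>t^*)>0$ for some $t^*>\max\mathcal S_{\mathbb R}$.

**(H5)** $K\ge0$, and $H$ is a Lipschitz probability density vanishing outside $[-1,1]$.

**(H6)** $h_K\to0$, $h_H\to0$ and $s_n:=\sqrt{\log n/(nh_Kh_H)}\to0$.

**• Comments on the hypotheses**

Nothing is assumed about the size of $\Theta$, and the single index model need not be exactly true. The lower bound in (H2) is used only for (3.1). Hypothesis (H6) is the usual bandwidth condition for one fixed index.

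Put $r_n=r(h_K,\lceil nh_H\rceil)$.

**Theorem 3.1.** *Under (H1)–(H6) there are $c,C>0$ such that, for all large $n$, with probability at least $1-Cn^{-2}$,*
$$\mathcal E_n\ge c\,r_n-Cs_n, \tag{3.1}$$
*and, provided $r_n\le c$,*
$$\mathcal E_n\le C\big(h_K^{b_1}+h_H^{b_2}+r_n+s_n\big). \tag{3.2}$$

**Corollary 3.1.** *Under (H1)–(H6), for either type of kernel, $\mathcal E_n\to0$ in probability if and only if*
$$\frac{\log\mathcal N(h_K)+w(h_K)^2/h_K^2}{n\,h_Kh_H}\longrightarrow0, \tag{3.3}$$
*and the convergence is then almost complete. If in addition $s_n=o(r_n)$ and $h_K^{b_1}+h_H^{b_2}=O(r_n)$, then almost surely $c\,r_n\le\mathcal E_n\le Cr_n$ for all large $n$.*

**Corollary 3.2.** *Assume (H1)–(H6) and (3.3). Let $M_\theta(u)$ and $\widehat M_\theta(u)$ maximize $f(\theta,\cdot,u)$ and $\widehat f(\theta,\cdot,u)$ on $\mathcal S_{\mathbb R}$. Suppose that $f(\theta,M_\theta(u),u)-f(\theta,t,u)\ge c|t-M_\theta(u)|^j$ for all $\theta\in\Theta$, $|u|\le U$ and $t\in\mathcal S_{\mathbb R}$. Then*
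$$\sup_{\theta\in\Theta}\sup_{|u|\le U}|\widehat M_\theta(u)-M_\theta(u)|^j=\mathcal O_{a.co.}\big(h_K^{b_1}+h_H^{b_2}+r_n+s_n\big).$$

Corollary 3.1 follows from the theorem, (2.3) and the Borel–Cantelli lemma. Corollary 3.2 follows from $c|\widehat M_\theta(u)-M_\theta(u)|^j\le2\mathcal E_n$. For the mode we claim only this upper bound.

To prove the theorem, write $h=h_K$, $b=h_H$, $m=\lceil nb\rceil$ and $N=mh\asymp nhb$. Put
$$\psi_i(t)=\frac{\delta_i}{\bar G(Y_i)}H\Big(\frac{t-Y_i}b\Big),\qquad S=\sum_{i\le n}\psi_i(t)\varphi_\theta(X_i),\qquad D=b\sum_{i\le n}\varphi_\theta(X_i).$$
The next two lemmas hold under (H1)–(H6), for large $n$.

**Lemma 3.1.** *If $r_n\le c$, then with probability at least $1-Cn^{-2}$,*
$$\sup_{\theta,u,t}\big(|S-\mathbb ES|+|D-\mathbb ED|\big)\le CN(r_n+s_n).$$

**Lemma 3.2.** *Take $u=0$ and $t=t_0$. There is a finite set $\Theta'\subset\Theta$ such that, with probability at least $1-Cn^{-2}$,*
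$$\max_{\Theta'}D\le CN,\qquad \max_{\Theta'}|S-fD|\ge N(c\,r_n-Cs_n).$$

**Proof of Theorem 3.1:** Let $\widetilde f=S/D$. The inequality of Bitouzé *et al.* [4], applied to the censoring law, reads
$$\mathbb P\Big(\sqrt n\sup_t\mathbb P(T>t)\,|\bar G_n(t)-\bar G(t)|>\lambda\Big)\le2.5\,e^{-2\lambda^2+C\lambda}.$$
By (H4), it follows that $\sup_{t\le t^*}|\bar G/\bar G_n-1|\le Cs_n$ with probability at least $1-n^{-2}$. As the kernels are nonnegative, $|\widehat f-\widetilde f|\le Cs_n\widetilde f$ on this event. Since $f$ is bounded, it suffices to prove (3.1) and (3.2) for $\widetilde f$.

Lemma 3.2 gives (3.1), because $S=0$ whenever $D=0$.

For (3.2), independence of the censoring gives $\mathbb E(\psi_i(t)\mid X_i,T_i)=H((t-T_i)/b)$. Hence, by (H3),
$$|\mathbb ES-f\,\mathbb ED|\le C(h^{b_1}+b^{b_2})\,\mathbb ED .$$
Also $\mathbb ED\asymp N$, by (H1) and (H5). On the event of Lemma 3.1 we thus have $D\ge cN$ and $|S-fD|\le CN(h^{b_1}+b^{b_2}+r_n+s_n)$. □

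## 4. Applications

### 4.1. Index sets with no entropy assumption

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of $\mu$. For $a^2\lambda_1>1$ put
$$\Theta_a=\{\theta:\ \mathbb Eg(\theta)^2=1,\ \|\theta\|_{\mathcal H}\le a\}.$$
Up to scaling, this set consists of all unit directions with variance at least $a^{-2}$. In infinite dimension it is not precompact in $\mathcal H$, so the covering condition of [13] fails for it.

**Proposition 4.1.** *Let $\Theta=\Theta_a$ and $0<h\le1$.*

*(i) For every $\mu$, with $V=a^2\sum_j\lambda_j$,*
$$r_{\rm cont}\le C\Big(\frac V{mh^3}\Big)^{1/2},\qquad r_{\rm jump}\le C\Big(\frac V{mh^3}\Big)^{1/3}.$$

*(ii) Let $\lambda_j\asymp j^{-2/p}$ with $0<p<2$, and let $\Lambda=mh^{1+p}\ge2$. With constants depending on $\mu$ and $a$,*
$$r_{\rm cont}\asymp\Lambda^{-1/2},\qquad r_{\rm jump}\asymp\begin{cases}\Lambda^{-1/2},&p<1,\\ \Lambda^{-1/2}(\log\Lambda)^{3/4},&p=1,\\ \Lambda^{-1/(1+p)},&p>1.\end{cases}$$

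Under (H1)–(H6), the condition $nh_Hh_K^3\to\infty$ therefore always gives uniform consistency over $\Theta_a$. In case (ii), consistency holds exactly when $nh_Hh_K^{1+p}\to\infty$. Letting $p\uparrow2$ shows that the exponent 3 is optimal. Brownian motion corresponds to $p=1$. The exponent $3/4$ comes from Talagrand's ellipsoid theorem, as in his treatment of the Leighton–Shor matching theorem [20].

**Proof:** (i) We have $w(h)\le\mathbb E\sup_\Theta g\le\sqrt V$ and $V\ge1$. Sudakov's inequality gives $\log\mathcal N(h)\le CV/h^2$. Now use (2.1) and (2.3).

(ii) In the coordinates $\omega_j=\sqrt{\lambda_j}\theta_j$, the distance $d$ is Euclidean and $\Theta_a$ lies in an ellipsoid $\sum j^{2/p}\omega_j^2\le C$. The entropy of this ellipsoid at scale $s$ is at most $Cs^{-p}$ [20]. For $s\le h$, Dudley's bound gives $w(s)\le Cs^{1-p/2}$ and
$$\ell(s,h)\le Ch^{(1-p)/2}\quad(p<1),\qquad \ell(s,h)\le Cs^{(1-p)/2}\quad(p>1).$$

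For $p=1$, the ellipsoid theorem [20, Chapter 4] provides partitions of the ellipsoid into at most $2^{2^k}$ cells, for $k\ge0$, such that the diameters $\Delta_k(\omega)$ of the cells containing $\omega$ satisfy $\sum_k(2^k\Delta_k(\omega))^2\le C$. Restrict them to an $s$-separated set of diameter at most $2h$. The levels with $2^k\le1/h$ contribute at most $C$ to $\gamma_2(\cdot,\sqrt d)$. The cells are singletons once $2^k\ge C/s$. Hölder's inequality on the remaining levels and (F1) give
$$\ell(s,h)\le C+C\sup_\omega\sum_{1/h<2^k<C/s}(2^k\Delta_k(\omega))^{1/2}\le C\log^{3/4}(eh/s).$$
Inserting these bounds in (2.1) and (2.2) gives the upper bounds.

Conversely, for a small $c_0$, the set $\Theta_a$ contains the lift $(\sqrt{1-|v|^2},v)$ of every $v=(v_j)_{j\ge2}$ with $\sum j^{2/p}v_j^2\le c_0$. Lifting multiplies distances by a factor in $[1,2]$. Euclidean balls of radius of order $s$, in dimension of order $s^{-p}$, give
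$$\log(e\mathcal N(s))\ge cs^{-p},\qquad w(s)\ge cs^{1-p/2}\qquad(s\le1).$$
This proves all the lower bounds except the logarithmic factor for $p=1$.

For that factor, let $h/s$ be large and $J=\lfloor\frac12\log_2(h/s)\rfloor$. Take the first $J$ levels $k\ge1$ with $2^{-k}\le h$, and put $\rho_k=c2^{-k}/\sqrt J$. In the coordinates $2^k\le j<2^{k+1}$, choose a $\rho_k/2$-separated subset $P_k$ of the ball of radius $\rho_k$, with $|P_k|\ge2^{2^k}$. The lifts of the vectors $\sum_kv_k$, $v_k\in P_k$, form an $s$-separated subset of a ball of radius $h$ in $\Theta_a$.

Let $Z_{k,v}$ be independent standard normal variables. If two vectors first differ at level $k$, the increment of the process $\frac14\sum_l\sqrt{\rho_l}Z_{l,v_l}$ has variance at most $\rho_k/4$, which is at most their distance. By Sudakov–Fernique,
$$\ell(s,h)\ge c\sum_k\sqrt{\rho_k2^k}\ge cJ^{3/4}.$$
A small admissible $\varepsilon$ must therefore satisfy $\varepsilon\sqrt\Lambda\ge c\log^{3/4}(1/\varepsilon)$, which gives the claim. □

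### 4.2. Half-spaces and random tessellations

Let $\Phi$ be the standard normal distribution function, and define
$$\mathcal K_m=\mathbb E\sup_{\theta\in\Theta}\sup_{u\in\mathbb R}\Big|\frac1m\sum_{i\le m}\mathbf 1_{g_i(\theta)\le u}-\Phi(u)\Big|,$$
$$\mathcal T_m=\mathbb E\sup_{\theta,\theta'\in\Theta}\Big|\frac1m\sum_{i\le m}\mathbf 1_{g_i(\theta)g_i(\theta')<0}-\frac1\pi\arccos\mathbb E\,g(\theta)g(\theta')\Big|.$$
When $\mu$ is standard Gaussian on a Euclidean space, $\Theta$ is an arbitrary subset of the sphere. Then $\mathcal K_m$ is the uniform Kolmogorov distance considered in [2], and $\mathcal T_m$ is the tessellation error of [18].

**Theorem 4.1.** *For all $\mu$, $\Theta$ and $m\ge1$, with universal constants,*
$$\mathcal K_m\asymp\mathcal T_m+m^{-1/2}\asymp r_{\rm jump}(1,m).$$

For Brownian motion and $\Theta=\Theta_a$, for example, $\mathcal K_m\asymp(\log m)^{3/4}/\sqrt m$ for $m\ge2$.

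**Proof:** Take $K=\mathbf 1_{[0,\infty)}$, $h=1$ and $u=0$. Put $R=R_m(\Theta)$, so that $c\sqrt m\le R\le m$. Theorem 2.1 gives $R\asymp m\,r_{\rm jump}$.

The indicator in $\mathcal T_m$ is almost surely $|\varphi_\theta-\varphi_{\theta'}|(\xi_i)$. Symmetrization and contraction give $m\mathcal T_m\le CR$. For the converse, fix $\theta'$ and write
$$|\varphi_\theta-\varphi_{\theta'}|=(1-2\varphi_{\theta'})\varphi_\theta+\varphi_{\theta'}.$$
The sign $1-2\varphi_{\theta'}(\xi_i)$ can be absorbed into $\eta_i$. Desymmetrization then gives $R\le2m\mathcal T_m+2\sqrt m$. Likewise $R\le2m\mathcal K_m+\sqrt m$, and $\mathcal K_m\ge c/\sqrt m$.

It remains to bound $\mathcal K_m$ from above. Let $\varepsilon$ be admissible and $J=\lceil2/\varepsilon\rceil$. By monotonicity, at the cost of an error $1/J$, we may restrict $u$ to $\mathcal U=\{\Phi^{-1}(j/J):0<j<J\}$. After symmetrization, repeat the upper bound of Theorem 2.1 with $A\times\mathcal U$ in place of $A$. Three points need checking.

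- The squared distance between two indicators is at most $Cd(\theta,\theta')+|\Phi(u)-\Phi(u')|$, since the upper bound in Lemma 2.1 does not use $|u|\le U$. This is the squared metric of the sum of a Lévy field and an independent Brownian motion on $[0,1]$. By (F1), the $\gamma_2$ functional of $A\times\mathcal U$ is at most $C(1+\ell(\varepsilon,1))$.
- We have $\log J\le3/\varepsilon\le3\varepsilon m$, so (2.7) holds for $A\times\mathcal U$.
- We have $|u|\le2/\varepsilon$ on $\mathcal U$. Lemma 2.4(ii) with $\tau=\varepsilon$ holds in this range with a universal constant, as noted at the end of its proof.

Hence $\mathcal K_m\le C\varepsilon$. □

## 5. Proofs of technical lemmas

**Proof of Lemma 2.1:** The density of $(u-g(\theta))/h$ is at most $h$, and is at least $ch$ on $[-2,2]$. Hence $\|\varphi_\theta\|^2\asymp h$. The sum $\sum\eta_i\varphi_\theta(\xi_i)$ has second moment of order $N$ and fourth moment at most $CN^2$. Its first absolute moment is thus of order $\sqrt N$.

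Let $\varrho=1-d^2/2$ be the correlation of $g(\theta)$ and $g(\theta')$. Expanding in Hermite polynomials,
$$Q(\varrho):=\|\varphi_\theta-\varphi_{\theta'}\|^2=2\sum_{k\ge1}a_k^2(1-\varrho^k).$$
So $Q(\varrho)\ge Q(|\varrho|)$, and $Q$ is nonincreasing on $[0,1]$. Also $|\varrho|=1-\tilde d^2/2$ and $Q\le Ch$. It therefore suffices to prove the upper bound for $t=d/h\le1$, and the lower bound for $t$ below a small constant.

The sum and the difference of $g(\theta)$ and $g(\theta')$ are independent. Hence
$$Q=\mathbb E\,[K(V+tZ/2)-K(V-tZ/2)]^2,$$
where $Z$ is standard normal and $V$ is independent of $Z$. The density of $V$ is at most $h$, and at least $ch$ on $[-2,2]$.

The function $\Omega(s)=\int(K(x+s)-K(x))^2dx$ satisfies $\Omega(s)\le Cs^{2\alpha}$ for all $s>0$, and $\Omega(s)\ge cs^{2\alpha}$ for small $s$. The lower bound comes from a neighbourhood of a jump, or from an interval on which $K'\neq0$. We conclude from $Q\le h\,\mathbb E\,\Omega(t|Z|)$ and $Q\ge ch\,\mathbb E[\Omega(t|Z|)\mathbf 1_{1\le|Z|\le2}]$. □

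**Proof of Lemma 2.2:** We may assume $|\mathcal F|\ge2$. Put $L=\log|\mathcal F|$. The first inequality follows from Bernstein's inequality and (F2), after subtracting one element of the class.

For the second, we use the classical device of truncating Gaussian multipliers [14]. Let $\|\cdot\|_m$ be the empirical $L^2$ norm. By Bernstein's inequality, with probability at least $1/2$,
$$\|f-f'\|\le2\|f-f'\|_m+C\sqrt{L/m}\qquad\text{for all }f,f'\in\mathcal F.$$
In the definition of $\gamma_2$ we may take $A_k=\mathcal F$ once $2^{2^k}\ge|\mathcal F|$. On the above event this gives $\gamma\le2\gamma_2(\mathcal F,\|\cdot\|_m)+CL/\sqrt m$. Let $Z_i$ be independent standard normal variables. Applying (F1) conditionally on the sample,
$$\mathbb E\max_f\sum_iZ_if(\xi_i)\ge c\sqrt m\gamma-CL. \tag{5.1}$$

Split each $Z_i$ at a level $z$. By contraction, the part $Z_i\mathbf 1_{|Z_i|\le z}$ contributes at most $zR_m(\mathcal F)$. The other part is symmetric, and its $k$-th absolute moment is at most $k!\beta^2$, where $\beta^2=\mathbb Ee^{|Z_1|}\mathbf 1_{|Z_1|>z}$. By Bernstein's inequality and (F2), it contributes at most $C(\beta\sqrt m\gamma+L)$, with $C$ independent of $z$. Choose $z$ so that $C\beta$ is at most half of the constant $c$ in (5.1). This proves (i).

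For (ii), a $\sigma$-separated class has $\gamma\ge c\sigma\sqrt L$. By (i), there is $c_2>0$ such that
$$L\le c_2m\sigma^2\quad\Longrightarrow\quad R_m(\mathcal F)\ge c\sigma\sqrt{mL},$$
which is the claim in this case. If $L>c_2m\sigma^2$, apply this implication to a subclass whose log-cardinality lies in $[c_2m\sigma^2/2,c_2m\sigma^2]$. It gives $R_m(\mathcal F)\ge cm\sigma^2$, which is impossible for $c_1$ small. □

**Local coordinates.** The next two proofs use the following decomposition. For $\theta\in\Theta(\theta_0,\tau h)$ with $\tau\le1$, put $\varrho_\theta=1-d(\theta,\theta_0)^2/2$ and
$$x_i=\frac{u-g_i(\theta_0)}h,\qquad y_i(\theta)=\frac{g_i(\theta)-\varrho_\theta g_i(\theta_0)}h,\qquad e_i(\theta)=\frac{(1-\varrho_\theta)g_i(\theta_0)}h .$$
Since $h\le1$ and $h|u|\le1$,
$$\varphi_\theta(\xi_i)=K\big(x_i+e_i(\theta)-y_i(\theta)\big),\qquad |e_i(\theta)|\le\tfrac12\tau^2(1+|x_i|). \tag{5.2}$$
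The Gaussian processes $y_i$ are independent of $(x_i)$, vanish at $\theta_0$, and have variances at most $\tau^2$. Put $W=\mathbb E\sup_{\Theta(\theta_0,\tau h)}y_1$. The bound $1-\varrho_\theta\le\tau^2h^2/2$ and Jensen's inequality give
$$h^{-1}\mathbb E\sup_{\Theta(\theta_0,\tau h)}g-\tau\le W\le w(\tau h)/h. \tag{5.3}$$

**Proof of Lemma 2.3:** We choose an index that pushes the observations near one point of the kernel in the directions of their signs. The idea of moving observations across a boundary appears in [8]. Here it is carried out by Gaussian conditioning, which requires no convexity of $\Theta$.

Replacing $K$ by $-K$ if necessary, choose $x_0\in[-1,1]$ as follows. In case (i), $K'$ is continuous and positive near $x_0$. In case (ii), $K(x_0+)-K(x_0-)=J>0$. Put
$$I=\{i:|x_i-x_0|\le\tau\},\qquad \nu=\mathbb E|I|\in[c\tau N,\tau N].$$
We take $B$ large enough that $\nu\ge16$. Let $K_\sigma$ be the convolution of $K$ with the normal law of variance $\sigma^2$.

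Let $A\subset\Theta(\theta_0,\tau h)$ be finite, with $v=\mathbb E\max_Ay_1\ge4\tau$. When $I\ne\emptyset$, define
$$Z(\theta)=-|I|^{-1/2}\sum_{i\in I}\eta_iy_i(\theta)\quad(\theta\in A),\qquad \theta^*=\arg\max_AZ,\qquad \lambda=Z(\theta^*)/\sqrt{|I|}.$$
Given $(x_i)$, the process $Z$ has the law of $y_1$ and is independent of the signs. Given $(x_i)$, the signs and $Z$, the variable $y_i(\theta^*)$, $i\in I$, is normal with mean $-\eta_i\lambda$. Its variance $\sigma^2\le\tau^2$ does not depend on the signs. Therefore
$$\mathbb E\big[\eta_i\varphi_{\theta^*}(\xi_i)\mid(x_j)_j,Z\big]=\tfrac12\big[K_\sigma(x'+\lambda)-K_\sigma(x'-\lambda)\big],$$
where $x'=x_i+e_i(\theta^*)$ satisfies $|x'-x_0|\le3\tau$.

Consider the event that $\nu/2\le|I|\le2\nu$ and $v/2\le Z(\theta^*)\le2v$. Since $\mathrm{Var}\max_Ay_1\le\tau^2$, Chebyshev's inequality shows that it has probability at least $1/2$. On it, $\lambda\in[\lambda_0/3,3\lambda_0]$, where $\lambda_0=v/\sqrt\nu$. By Jensen's inequality we may discard the terms $i\notin I$ from $R_m(\Theta)$. Evaluating at $\theta^*$ on this event, we get
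$$R_m(\Theta)\ge\frac\nu8\inf\big[K_\sigma(x'+\lambda)-K_\sigma(x'-\lambda)\big], \tag{5.4}$$
where the infimum is over $\sigma\le\tau$, $|x'-x_0|\le3\tau$ and $\lambda\in[\lambda_0/3,3\lambda_0]$.

Adding one point to $A$ increases $v$ by at most $\tau$. So for any $v_0\in[4\tau,W)$ we can choose $A$ with $v\in[v_0,2v_0]$.

(i) Take $\tau=\tau_0$ so small that $K_\sigma'\ge c$ on $[x_0-9\tau_0,x_0+9\tau_0]$ for all $\sigma\le\tau_0$. If $W\ge8\tau_0$, take $v_0=\min(W/2,\tau_0\sqrt\nu)$. Then $\lambda\le6\tau_0$, and (5.4) gives
$$R_m(\Theta)\ge c\sqrt\nu\,v_0\ge c\min(N,\sqrt NW).$$
The case $W<8\tau_0$, and the error $\tau_0$ in (5.3), are covered by $R_m(\Theta)\ge c\sqrt N$. Now take the supremum over $\theta_0$.

(ii) Choose $B_0$ large, and then $\tau_0$ small. Let $\tau\le\tau_0$ and $\lambda\in[B_0\tau/3,6B_0\tau]$. With probability close to one, a normal perturbation of variance at most $\tau^2$ leaves $x'+\lambda$ in $(x_0,x_0+7B_0\tau)$ and $x'-\lambda$ in $(x_0-7B_0\tau,x_0)$. The bracket in (5.4) is therefore at least $J/2$.

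For $B$ large, the hypothesis and (5.3) provide $\theta_0$ with $W>v_0:=B_0\tau\sqrt\nu$. Then (5.4) gives $R_m(\Theta)\ge J\nu/16\ge c\tau N$. □

**Proof of Lemma 2.4:** (i) Take $\tau=1$ and put $q(y)=y|y|$. If $|x_i|>8$, then by (5.2) the function $y\mapsto K(x_i+e_i(\theta)-y)$ vanishes for $|y|\le|x_i|/4$. Its derivative is therefore bounded by $Cq'(y)/|x_i|$. It follows that the increments of $\theta\mapsto\varphi_\theta(\xi_i)$ are at most $C$ times those of the vector
$$\Big(e_i(\theta),\quad y_i(\theta)\mathbf 1_{|x_i|\le8},\quad \frac{q(y_i(\theta))}{|x_i|}\mathbf 1_{|x_i|>8}\Big).$$
Apply (F4), and consider the three coordinates in turn. The first contributes at most $\frac h2\mathbb E|\sum\eta_ig_i(\theta_0)|\le\sqrt N$. Conditioning on $(x_i)$, the second contributes at most $C\sqrt NW$.

For the third, split the observations into the sets $I_l=\{i:2^l<|x_i|\le2^{l+1}\}$, $l\ge3$, which satisfy $\mathbb E|I_l|\le C2^lN$. Write $q(y)=y_+^2-y_-^2$. By (F1), the classes $\{y_1(\theta)_\pm\}$ have $\gamma_2$ functional at most $CW$ for the subgaussian norm. Condition on $(x_i)$, remove the weights $2^l/|x_i|$ by contraction, and apply (F5). The third contribution is then at most
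$$C\sum_{l\ge3}2^{-l}\big(\sqrt{2^lN}(1+W)+W^2\big)\le C\big(\sqrt N(1+W)+W^2\big).$$
Inserting absolute values costs a factor $2$ and the term $R_m(\{\theta_0\})\le C\sqrt N$. We conclude by (5.3).

(ii) Let $\Delta(x)$ be the distance from $x$ to $E$, and put $\Delta_i=\Delta(x_i)$. Since $|x_i|\le1+\Delta_i$, (5.2) gives
$$|e_i(\theta)|\le\tau+\Delta_i/2. \tag{5.5}$$
If $\Delta_i>4\tau$ and $|y_i(\theta)|\le\Delta_i/4$, the segment from $x_i$ to $x_i+e_i(\theta)-y_i(\theta)$ avoids $E$. The increment of $K$ along it is then zero if $|x_i|>1$. Otherwise it is at most $C(\tau+|y_i(\theta)|)\le C(\tau+y_i(\theta)^2/\tau)$. In all cases, therefore,
$$|\varphi_\theta(\xi_i)-\varphi_{\theta_0}(\xi_i)|\le C\big(\kappa_0(x_i)+\kappa(x_i)y_i(\theta)^2\big),$$
where
$$\kappa_0=\mathbf 1_{\Delta\le4\tau}+\tau\mathbf 1_{[-1,1]},\qquad \kappa=\Delta^{-2}\mathbf 1_{\Delta>4\tau}+\tau^{-1}\mathbf 1_{[-1,1]}.$$
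We have $\int\kappa_0\le C\tau$, $\int\kappa\le C/\tau$ and $\kappa\le C/\tau^2$. The density of $x_i$ is at most $h$. Applying (F6) conditionally on $(x_i)$ gives the bound $C(\tau N+W^2/\tau^2)$, and we conclude by (5.3).

For $K=\mathbf 1_{[0,\infty)}$ and $h=1$, we take $E=\{0\}$. Then $|e_i(\theta)|\le\tau^2(|u|+|x_i|)/2$. So (5.5), and with it the whole proof, holds for all $|u|\le2/\tau$. □

The last two proofs use a comparison of sampling laws. Fix $u$ and a set of indices. For a sub-probability measure $\pi$ on $\mathcal H$, put
$$F_\pi(k)=\mathbb E\sup_\theta\Big|\sum_{i\le k}\eta_i\varphi_\theta(Z_i)\Big|,$$
where the $Z_i$ are i.i.d. with law $\pi$. The missing mass is placed at an extra point where every $\varphi_\theta$ vanishes.

**Lemma 5.1.** *If $k\pi\le qk'\pi'$ for an integer $q\ge1$, then $F_\pi(k)\le4qF_{\pi'}(k')$.*

**Proof:** Let $F^*(\lambda)$ be the same expectation for a Poisson sample of intensity $\lambda$. By Jensen's inequality and the triangle inequality, both $F_\pi$ and $F^*$ are nondecreasing and subadditive. A Poisson variable $P$ of mean $k$ satisfies $\mathbb P(P\ge k)\ge1/2$ and $\mathbb E\lceil P/k\rceil\le2$. Hence
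$$\tfrac12F_\pi(k)\le F^*(k\pi)\le qF^*(k'\pi')\le2qF_{\pi'}(k').\qquad□$$

**Proof of Lemma 3.1:** First fix $t$ and $|u|\le U+1$. We have $0\le\psi_i(t)\le C\mathbf 1_{|T_i-t|\le b}$. By (H1) and (H2), $\mathbb P(X\in\cdot,\ |T-t|\le b)\le Cb\mu$. Symmetrization, contraction and Lemma 5.1 give
$$\mathbb E\sup_\theta|S-\mathbb ES|\le CR_m(\Theta),\qquad \mathbb E\sup_\theta|D-\mathbb ED|\le Cb\frac nmR_m(\Theta)\le CR_m(\Theta). \tag{5.6}$$
By Theorem 2.1, $R_m(\Theta)\le CNr_n$ when $r_n$ is small. The summands are bounded, and their second moments add up to at most $CN$. By (F3), both suprema are at most $CN(r_n+s_n)$, outside an event of probability $Cn^{-7}$.

Now take a union bound over grids of mesh $n^{-2}$ in $u$ and $t$. For large $n$ we have $h,b\ge1/n$. Moving $t$ to the grid changes the sums by at most $C$. So does moving $u$, if $K$ is continuous. For either type of kernel, the expectations change by at most $C$.

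For a jump kernel and $|x-x'|\le1/n$, we use
$$|K(x)-K(x')|\le\frac Cn+C\sum_{z\in E}\mathbf 1_{|x'-z|\le1/n}$$
and
$$\mathbf 1_{|v|\le1/n}\le K_0\Big(v+\frac1n\Big)-K_0\Big(v-\frac2n\Big)+\frac3n,\qquad K_0(v)=(1-v)\mathbf 1_{[0,1]}(v).$$
Here $K_0$ is a fixed jump kernel. The two $K_0$ terms produce sums of the type already treated, at shifted grid points in $[-U-1,U+1]$. Their expectations differ by at most $C$. Adding these $O(n^4)$ sums to the union bound completes the proof. □

**Proof of Lemma 3.2:** By Theorem 2.1, some finite subset of $\Theta$ has $R_m\ge cNr_n$. Let $\Theta'$ be a minimal such subset. Removing one point lowers $R_m$ by at most $C\sqrt N$, so $R_m(\Theta')\le CN$. The bound on $\max_{\Theta'}D$ now follows from $\mathbb ED\le CN$, from (5.6) for $\Theta'$, and from (F3).

Let $Z=\max_{\Theta'}|S-fD|$ and $\psi_i=\psi_i(t_0)$. Let $\psi_i'$ be conditionally independent copies of the $\psi_i$ given the covariates. The term $fD$ depends only on the covariates, and $\psi_i-\psi_i'$ is conditionally symmetric. Hence
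$$2\mathbb EZ\ge\mathbb E\max_{\Theta'}\Big|\sum_i\eta_i|\psi_i-\psi_i'|\varphi_\theta(X_i)\Big|.$$
The kernel $H$ is bounded below on some interval. By (H2) and (H4), for large $n$,
$$\mathbb P(\psi_i\ge c\mid X_i)\ge cb,\qquad\mathbb P(\psi_i'=0\mid X_i)\ge\tfrac12 .$$
With (H1), this gives $\mathbb P(X_i\in\cdot,\ |\psi_i-\psi_i'|\ge c)\ge cb\mu$. Contraction and Lemma 5.1 yield
$$\mathbb EZ\ge cR_m(\Theta')\ge cNr_n .$$
The summands $\varphi_\theta(X_i)(\psi_i-bf)$ of $S-fD$ are bounded, and their second moments add up to at most $CN$. The lower bound in (F3), with $x=2\log n$, completes the proof. □
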